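# The Minimax Sample Complexity of Semi-Infinitely Constrained Markov Decision Processes with Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how much offline data is needed to solve a semi-infinitely constrained Markov decision process (SICMDP). Suppose there are $S$ states, $A$ actions and a Lipschitz family of constraints indexed by a compact subset of $\mathbb R^m$. Let $C_1$ and $C_\infty$ be the sum and the maximum, over state-action pairs, of the ratio between the optimal occupancy measure and the data distribution. We prove that the minimax sample complexity is

$$\widetilde\Theta\left(\frac{C_1+\min\{m,S,C_1\}\,C_\infty}{(1-\gamma)^3\epsilon^2}\right).$$

The complexity of the constraints thus multiplies only the largest ratio. The upper bound is attained by a new algorithm, SI-PPL, which returns a stationary policy. It needs neither a Slater condition nor knowledge of $C_1$ and $C_\infty$, and it works for all $0<\epsilon\le(1-\gamma)^{-1}$. For data drawn evenly from a generative model, it replaces the factor $S^2A^2$ in the bound of Zhang, Peng, Yang and Zhang by $\min\{m,S\}SA$, which we show to be optimal.

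## 1 Introduction

Reinforcement learning under safety requirements is usually modeled by constrained Markov decision processes (CMDPs) [3]. Some requirements, such as a pollution limit at every point of a region, involve a continuum of constraints. Zhang, Peng, Yang and Zhang [15] introduced SICMDPs for such problems, together with an algorithm, SI-CRL, that learns from an offline dataset.

Write $H=(1-\gamma)^{-1}$. The main statistical result of [15] is that $\widetilde O(S^2A^2H^3/\epsilon^2)$ samples suffice when each state-action pair is sampled equally often. When pairs are drawn from a distribution $\nu$ with smallest positive mass $\nu_{\min}$, their bound is $\widetilde O(SAH^3/(\nu_{\min}\epsilon^2))$.

In this paper we find the optimal rate in both settings. Let $d^*$ be the occupancy measure of an optimal policy, and put

$$C_1=\sum_{s,a}\frac{d^*(s,a)}{\nu(s,a)},\qquad C_\infty=\max_{s,a}\frac{d^*(s,a)}{\nu(s,a)},\qquad d^*_{\max}=\max_{s,a}d^*(s,a),$$

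with $0/0=0$. If $\nu$ covers the support of $d^*$, then $1\le C_\infty\le C_1\le1/\nu_{\min}$. The table compares our bounds with earlier ones, omitting logarithms and the factor $\epsilon^{-2}$. In it, $I$ is a finite number of constraints and $\varphi$ is a normalized Slater margin.

| Setting | Earlier bound | This paper |
|---|---|---|
| Generative model, $Y\subset\mathbb R^m$ | $S^2A^2H^3$ [15] | $SA(1+\min\{m,S\}d^*_{\max})H^3$ |
| Generative model, $I$ constraints | $I\,SAH^3$ [5] | $SA(1+\min\{\log I,S\}d^*_{\max})H^3$ |
| Data from $\nu$, $Y\subset\mathbb R^m$ | $SAH^3/\nu_{\min}$ [15] | $(C_1+\min\{m,S,C_1\}C_\infty)H^3$ |
| Data from $\nu$, $I$ constraints, no violation | $(C_1+\min\{SA,S+I\}C_\infty)H^4/\varphi^2$ [6] | $(C_1+\min\{\log I,S,C_1\}C_\infty)H^3/\varphi^2$ |

For fixed $m$ our rate is $\widetilde O(C_1H^3/\epsilon^2)$, with no term of order $SC_\infty$. For an arbitrary family of constraints it is at most $\widetilde O(C_1C_\infty H^3/\epsilon^2)$, which involves $S$ and $A$ only through logarithms. We also prove a lower bound showing that each of the three terms in the minimum is sharp in its regime.

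The main difficulty is that one policy must satisfy all constraints at once, although it is chosen using the data. A union bound over all value functions would cost a factor $S$. We instead take logarithmically many proximal steps on fresh data and show that each step moves the policy close to a solution of the *true* regularized problem.

## 2 Related work

For unconstrained MDPs with a generative model, the minimax rate is $\widetilde\Theta(SAH^3/\epsilon^2)$ [4, 1]. Vaswani, Yang and Szepesvári [12] obtained the same rate for one constraint when small violations are allowed. Buckley, Papathanasiou and Spanopoulos [5] treated $I$ constraints at the cost of a factor $I$.

For unconstrained offline learning, the rate under coverage of a deterministic optimal policy is $\widetilde\Theta(SC_\infty H^3/\epsilon^2)$ [11, 9]. Yin and Wang [14] gave bounds that depend on the whole profile of density ratios.

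The closest offline result with constraints is due to Chen, Zhang and Wen [6]. Controlling both the sum and the maximum of the density ratios is their idea. With $\mathcal N=\min\{SA,S+I\}$, they merge the two into $C^*=\max\{C_\infty,C_1/\mathcal N\}$. They prove the bound in the table and a lower bound $\Omega(\mathcal NC^*H^3/\epsilon^2)$. This lower bound is consistent with our result because their class allows $C_1=\mathcal NC^*$. They permit noisy rewards and costs, whereas we follow [15] in taking these as known. Offline CMDPs with linear function approximation are studied in [8].

Wang [13] recently showed that $\widetilde\Theta(\min\{S,\log I\}SAH^3/\epsilon^2)$ generative samples are necessary and sufficient to optimize every convex combination of $I$ rewards. There, each combination may have its own policy. We use the idea, found in that paper, of chaining optimal values over sparse approximations of the reward. Our hard instances use rare exits, as do those of [4, 13].

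Our proofs also draw on the total variance argument of [4] and on the duality for entropy-regularized MDPs [10]. We extend the leave-one-out construction of [1] to many rows at once. Doubling a proximal penalty over fresh batches comes from recursive regularization and iterative localization in stochastic convex optimization [2, 7].

## 3 The SICMDP Model

A SICMDP has finite state and action sets $\mathcal S,\mathcal A$ of sizes $S,A$, a transition kernel $P$, an initial distribution $\mu$ and a discount factor $\gamma\in(0,1)$. We write $z=(s,a)\in\mathcal Z=\mathcal S\times\mathcal A$. There is a reward $r\in[0,1]^{\mathcal Z}$ and, for each $y\in Y$, a cost $c_y\in[0,1]^{\mathcal Z}$ and a threshold $u_y$. Only $P$ is unknown.

Policies are stationary and may be randomized. The occupancy measure of $\pi$ is $d^\pi(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(z_t=z)$, so the value of a function $f$ is $V_f^\pi(\mu)=Hf^\top d^\pi$. The problem is

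$$\max_\pi\ V_r^\pi(\mu)\quad\text{s.t.}\quad V_{c_y}^\pi(\mu)\le u_y\quad\forall y\in Y.\tag{M}$$

**Assumption 1.** Problem (M) has an optimal solution $\pi^*$. We write $d^*=d^{\pi^*}$.

An *offline dataset* is a list $(z_i,s_i')_{i=1}^n$ such that, given $z_1,\dots,z_n$, the states $s_i'\sim P(\cdot|z_i)$ are independent. Let $n(z)$ be the number of occurrences of $z$, and set

$$\omega(z)=\frac{n}{n(z)+1}.$$

Products such as $\omega d^\pi$ are taken coordinatewise.

## 4 The SI-PPL Algorithm

This section describes semi-infinite pessimistic proximal learning (SI-PPL). Given $\epsilon\in(0,H]$ and $\delta\in(0,1)$, put

$$\bar\epsilon=\frac{\epsilon}{5H},\qquad L=\log\frac{nSAH}{\bar\epsilon\delta},\qquad T=\left\lceil\log_2\frac{6H^2\log(2A)}{\bar\epsilon^2}\right\rceil,\qquad J=\left\lceil\log_2\frac{24T}{\bar\epsilon}\right\rceil.$$

Let $\lambda_j=2^{-j}$ and $\rho=\lambda_J$. Then $T,J=O(L)$ and $\bar\epsilon/(48T)\le\rho\le\bar\epsilon/(24T)$. All constants in $O(\cdot)$ are universal.

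### 4.1 A penalized max-min problem

Define $h_y=\frac12(1+\min\{1,u_y/H\}-c_y)\in[0,1]^{\mathcal Z}$. A policy satisfies constraint $y$ exactly when $h_y^\top d^\pi\ge\frac12$. Fix a finite set $Y_0\subset Y$ such that every $h_y$ is within $\bar\epsilon/2$ in sup norm of some $h_{y'}$ with $y'\in Y_0$. Such a set always exists. Let $N=|Y_0|$.

A *candidate* is a triple $(v,B_1,B_\infty)$ that guesses the normalized optimal value and the two coverage coefficients. Here $v\in[0,1]$ is a multiple of $\bar\epsilon$, and $1\le B_\infty\le B_1$ are powers of two satisfying

$$n\ge\frac{c_0HL^7\,kB_\infty}{\bar\epsilon^2},\qquad\text{where}\quad k=\max\Big\{\frac{B_1}{B_\infty},\kappa_0\Big\},\quad\kappa_0=\min\{S,\lceil\log(N+2)\rceil,B_1\}.\tag{1}$$

The constant $c_0$ is universal and sufficiently large. For a given candidate, let

$$\mathcal H=\Big\{\tfrac12\mathbf 1,\ \tfrac12(1+r-v)\Big\}\cup\{h_y:y\in Y_0\},\qquad p_q(z)=\frac{\bar\epsilon}{8}\,\omega(z)\Big(\frac1{B_1}+\frac{q(z)}{B_\infty}\Big).$$

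For $x\in\mathbb R_+^{\mathcal Z}$, define

$$\operatorname{pen}(x)=\max_{q\in\Delta(\mathcal Z)}p_q^\top x=\frac{\bar\epsilon}8\Big(\frac{\|\omega x\|_1}{B_1}+\frac{\|\omega x\|_\infty}{B_\infty}\Big),\qquad G(x)=\min_{h\in\mathcal H}h^\top x-\operatorname{pen}(x).$$

### 4.2 Regularized planning

The penalty can be large at rarely observed pairs. To keep values bounded, we let the planner stop. The policy that is finally returned never stops.

Write $x(s)=\sum_ax(s,a)$ and $\pi_x(a|s)=x(s,a)/x(s)$, choosing $\pi_x(\cdot|s)$ arbitrarily if $x(s)=0$. For a kernel $K$, let $\mathcal X_K$ be the set of $x\ge0$ whose slack

$$o(s)=(1-\gamma)\mu(s)+\gamma\sum_zx(z)K(s|z)-x(s)\tag{2}$$

is nonnegative for all $s$. This compact convex set contains every occupancy measure of $K$. Summing (2) over $s$ shows that its elements have $\|x\|_1\le1$.

For a policy $\pi$ with positive entries and $\tau>0$, set

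$$D(x\|\pi)=H\sum_sx(s)\,\mathrm{KL}_s(\pi_x\|\pi),\qquad F_K(\pi,\tau)=\max_{x\in\mathcal X_K}\{G(x)-\tau D(x\|\pi)\},$$

where $\mathrm{KL}_s$ is the Kullback–Leibler divergence between the action distributions at $s$.

Write $K_zV=\sum_{s'}K(s'|z)V(s')$. For $f\le1$, let $V_f^K$ be the solution $V$ of

$$Q(z)=(1-\gamma)f(z)+\gamma K_zV,\qquad U(s)=\tau\log\sum_a\pi(a|s)e^{Q(s,a)/\tau},\qquad V(s)=\max\{0,U(s)\},\tag{3}$$

and let $\pi_f^K(a|s)=\pi(a|s)e^{(Q(s,a)-U(s))/\tau}$. The map defined by (3) is a monotone $\gamma$-contraction that preserves $[0,1]^{\mathcal S}$. Hence $V_f^K$ is unique and lies in $[0,1]^{\mathcal S}$. Moreover, for $\lambda\ge0$,

$$f\le f'+\lambda\quad\Longrightarrow\quad V_f^K\le V_{f'}^K+\lambda.\tag{4}$$

**Lemma 4.1.** The function $f\mapsto\mu^\top V_f^K$ is convex, and

$$F_K(\pi,\tau)=\min\big\{\mu^\top V^K_{h-p_q}:\ h\in\operatorname{conv}\mathcal H,\ q\in\Delta(\mathcal Z)\big\}.$$

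*Proof.* See Appendix A.

### 4.3 Rounding and the main loop

We round $q$ upward to

$$q^+(z)=\frac{\lfloor48Tk\,q(z)\rfloor+1}{48Tk}.$$

For $h\in\operatorname{conv}\mathcal H$ and $0\le j\le J$, define $[h]_j\in[0,1]^{\mathcal Z}$ and a number $\eta_j$ by the first case that applies.

- **(a)** If $\kappa_0=S$, set $[h]_j=h$ and $\eta_j=1$.
- **(b)** If $\kappa_0=\lceil\log(N+2)\rceil$, let $[h]_j$ be an average of $4^j\lceil\log(2SA)\rceil$ elements of $\mathcal H$, with repetitions allowed, such that $\|[h]_j-h\|_\infty\le\lambda_j$. Set $\eta_j=\min\{1,3\lambda_j\}$.
- **(c)** If $\kappa_0=B_1$, set $[h]_j(z)=0$ when $n(z)<n\lambda_j/(32B_1)$. At other pairs, round $h(z)$ down to a multiple of $\lambda_j/2$. Set $\eta_j=1$.

**Lemma 4.2.** The roundings exist and satisfy $[h]_j\le h+\lambda_j$ and $p_{q^+}\ge p_q$. If $x\ge0$, $\|x\|_1\le1$ and $\operatorname{pen}(x)\le\bar\epsilon$, then

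$$\big|[h]_j-h\big|^\top x\le\lambda_j,\qquad(p_{q^+}-p_q)^\top x\le\rho.$$

In cases (b) and (c), the pair $([h]_j,q^+)$ takes at most $\exp\big(O(kL^2/(\eta_j\lambda_j))\big)$ values.

*Proof.* See Appendix A.

**Algorithm 1 (SI-PPL).**

1. Split the samples at each $z$ into $T+1$ groups of size $b(z)=\lfloor n(z)/(T+1)\rfloor$, discarding the remainder. Form empirical kernels $\widehat P_0,\dots,\widehat P_T$, using a uniform row when $b(z)=0$.
2. Let $\pi_1$ be the uniform policy and let $\tau_t=2^{t-1}\rho/(H\log(2A))$.
3. Among candidates with $F_{\widehat P_0}(\pi_1,\tau_1)\ge\frac12-\frac{\bar\epsilon}2$, select one with the largest $v$. If there is none, return $\pi_1$.
4. For $t=1,\dots,T$, using $(\pi,\tau)=(\pi_t,\tau_t)$ in (3):
   - find $h\in\operatorname{conv}\mathcal H$ and $q\in\Delta(\mathcal Z)$ that minimize $\mu^\top V^{\widehat P_t}_{h-p_q}$ to within $\rho$;
   - set $\pi_{t+1}=\pi_f^{\widehat P_t}$, where $f=[h]_J-p_{q^+}$.
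5. Return $\hat\pi=\pi_{T+1}$.

## 5 Theoretical Analysis

### 5.1 Preliminaries

We use the success criterion of [15].

**Definition 1.** An algorithm is $(\epsilon,\delta)$-optimal if, with probability at least $1-\delta$, its output satisfies $V_r^{\hat\pi}(\mu)\ge V_r^{\pi^*}(\mu)-\epsilon$ and $V_{c_y}^{\hat\pi}(\mu)\le u_y+\epsilon$ for all $y\in Y$.

The next assumption, also made in [15], serves only to bound $N$.

**Assumption 2.** The set $Y\subset\mathbb R^m$ is compact, and $u_y$ and each $c_y(z)$ are $L_y$-Lipschitz in $y$ for the sup norm.

Under Assumption 2, a partition of $Y$ into small cubes gives $N\le(1+2L_y\operatorname{diam}(Y)/\bar\epsilon)^m$, so $\log(N+2)=\widetilde O(m)$. With $I$ constraints we can take $N\le I$. The notation $\widetilde O$ hides logarithms of $S,A,H,1/\epsilon,1/\delta,C_1$ and $L_y\operatorname{diam}(Y)$.

### 5.2 Sample Complexity of SI-PPL

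The main theorem holds for every pattern of visit counts and every index set $Y$.

**Theorem 1.** There is a universal constant $c$ with the following property. Suppose Assumption 1 holds, let $\epsilon\in(0,H]$ and $\delta\in(0,1)$, and condition on $z_1,\dots,z_n$. Let $\pi^\circ$ be any feasible policy, and let $1\le C_\infty\le C_1$ satisfy $\|\omega d^{\pi^\circ}\|_1\le C_1$ and $\|\omega d^{\pi^\circ}\|_\infty\le C_\infty$. If

$$n\ge\frac{cL^7H^3}{\epsilon^2}\Big(C_1+\min\{\log(N+2),S,C_1\}\,C_\infty\Big),\tag{5}$$

then with probability at least $1-\delta$ the output of SI-PPL satisfies

$$V_r^{\hat\pi}(\mu)\ge V_r^{\pi^\circ}(\mu)-\epsilon,\qquad V_{c_y}^{\hat\pi}(\mu)\le u_y+\epsilon\quad\forall y\in Y.$$

*Proof.* See Appendix B.

The proof shows that step $t$ returns a policy within divergence $O(\rho/\tau_t)$ of a true regularized optimizer. Doubling $\tau_t$ therefore lowers the true regularized value by only $O(\rho)$. After $T$ steps the divergence is negligible.

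The additive form of (5) comes from leaving out $k$ rows of the empirical kernel at once. This bounds the *sum* of the $k$ largest normalized row errors. The entropy of the constraints is then charged once, against the largest density ratio.

**Corollary 1 (generative model).** Suppose Assumptions 1 and 2 hold and every pair is sampled $n/(SA)$ times. Then SI-PPL is $(\epsilon,\delta)$-optimal with

$$n=\widetilde O\left(\frac{SA\,\big(1+\min\{m,S\}\,d^*_{\max}\big)}{(1-\gamma)^3\epsilon^2}\right).$$

*Proof.* Since $\omega\le SA$, Theorem 1 applies with $C_1=SA$ and $C_\infty=SA\,d^*_{\max}$. ∎

**Corollary 2 (data from a probability measure).** Suppose Assumptions 1 and 2 hold and the $z_i$ are i.i.d. from $\nu$. Let $C_1=\|d^*/\nu\|_1$ and $C_\infty=\|d^*/\nu\|_\infty$ be finite. Then SI-PPL, run with confidence parameter $\delta/2$, is $(\epsilon,\delta)$-optimal with

$$n=\widetilde O\left(\frac{C_1+\min\{m,S,C_1\}\,C_\infty}{(1-\gamma)^3\epsilon^2}\right).$$

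*Proof.* If $n\nu(z)<8L$, then $\omega(z)\le n\le8L/\nu(z)$. Otherwise, Chernoff's bound gives $\mathbb P(n(z)<n\nu(z)/2)\le e^{-n\nu(z)/8}\le e^{-L}$. Thus $\omega\le8L/\nu$ everywhere with probability at least $1-\delta/2$. Apply Theorem 1 with $8LC_1$ and $8LC_\infty$. ∎

Without Assumption 2, both corollaries hold with $m$ deleted from the minimum. With $I$ constraints, they hold with $\log(I+2)$ in place of $m$.

**Remark 1 (no violation).** Suppose some policy $\pi^{\rm s}$ has $V_{c_y}^{\pi^{\rm s}}(\mu)\le u_y-\varphi H$ for all $y$, where $\varphi\in(0,1]$ is known. Suppose also that it obeys the same coverage bounds as $\pi^*$. The occupancy measure $(1-\frac\epsilon{2H})d^*+\frac\epsilon{2H}d^{\pi^{\rm s}}$ then obeys those bounds, loses at most $\epsilon/2$ in reward, and has slack at least $\varphi\epsilon/2$. Run SI-PPL with thresholds $u_y-\varphi\epsilon/2$ and accuracy $\varphi\epsilon/2$. By Theorem 1 the output is exactly feasible and $\epsilon$-optimal, at the price of a factor $\widetilde O(\varphi^{-2})$.

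### 5.3 Lower Bound

**Theorem 2.** There is a universal constant $c'>0$ with the following property. Let $S\ge5$, $A\ge2$, $m\ge1$, $\gamma\ge\frac12$ and $0<\epsilon\le H/(480\log_2A)$. Consider SICMDPs with $Y=[-1,1]^m$ that satisfy Assumptions 1 and 2 with $L_y=1$.

1. Let $24\le C_\infty\le C_1\le SA\,C_\infty$. Suppose an algorithm is $(\epsilon,\frac1{10})$-optimal from $n$ i.i.d. samples whenever some optimal policy has $\|d^*/\nu\|_1\le C_1$ and $\|d^*/\nu\|_\infty\le C_\infty$. Then, even if $\nu$ is known,
$$n\ge\frac{c'H^3}{\epsilon^2}\Big(\frac{C_1}{\log A}+\min\{m,S,C_1\}\,C_\infty\Big).$$
2. If an algorithm is $(\epsilon,\frac1{10})$-optimal on all such SICMDPs when every pair is sampled $n/(SA)$ times, then $n\ge c'\min\{m,S\}\,SAH^3/\epsilon^2$.

*Proof.* See Appendix C.

The inequalities $C_\infty\le C_1\le SA\,C_\infty$ hold for the two norms of any vector on $\mathcal Z$. Hence Theorem 2 matches Corollary 2 for all coverage parameters above a universal constant.

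**Remark 2.** The bounds of [15] do not involve $Y$, which suggested that constraints carry no statistical cost. Part 2 shows that, with evenly sampled data, they can cost a factor $\min\{m,S\}$ over the unconstrained rate. Corollary 1 shows that this cost disappears, up to logarithms, when $d^*_{\max}\le1/\min\{m,S\}$.

## 6 Conclusion

We have characterized the offline sample complexity of SICMDPs, up to logarithmic factors, in terms of two norms of the density ratio and the dimension of the constraints. We have not optimized the logarithms. The improvement is statistical: SI-PPL solves convex programs whose size grows with $N$, which can be exponential in $m$.

## Appendix A. Omitted Proofs in Section 4

We first record an identity that compares two kernels $K$ and $K'$. Fix $\pi$, $\tau$ and $x\in\mathcal X_K$, and let $o$ be the slack (2) of $x$ in $K$. For a kernel $K''$, write $(K''^{\,x}W)(s)=\sum_a\pi_x(a|s)K''_{(s,a)}W$. Define the residual

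$$R_{K''}(W)=H\sum_s\Big[x(s)\,\big|W(s)-\gamma(K''^{\,x}W)(s)\big|+o(s)\,|W(s)|\Big].$$

For $f\le1$, let $V_f,U_f,\pi_f$ be given by (3) with kernel $K'$, and set

$$g_f(s)=V_f(s)-U_f(s)+\tau\,\mathrm{KL}_s(\pi_x\|\pi_f)\ge0,\qquad\Gamma_f=H\sum_s\big[x(s)g_f(s)+o(s)V_f(s)\big].$$

**Lemma A.1.** For all $f,f'\le1$,

$$\tau D(x\|\pi_f)\le\Gamma_f=\mu^\top V_f-\big[f^\top x-\tau D(x\|\pi)\big]+\gamma H\sum_zx(z)(K_z-K'_z)V_f,\tag{6}$$

$$R_{K'}(V_f)\le|f|^\top x+\tau D(x\|\pi)+\Gamma_f,\qquad R_{K'}(V_f-V_{f'})\le|f-f'|^\top x+\Gamma_f+\Gamma_{f'}.\tag{7}$$

*Proof.* Averaging $Q=U_f+\tau\log(\pi_f/\pi)$ over $a\sim\pi_x(\cdot|s)$ and rearranging gives

$$V_f(s)-\gamma(K'^{\,x}V_f)(s)=(1-\gamma)\sum_a\pi_x(a|s)f(s,a)-\tau\,\mathrm{KL}_s(\pi_x\|\pi)+g_f(s).\tag{8}$$

By (2), every $W\in\mathbb R^{\mathcal S}$ satisfies

$$\gamma\sum_zx(z)K_zW=\sum_s\big(x(s)+o(s)\big)W(s)-(1-\gamma)\mu^\top W.\tag{9}$$

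Multiply (8) by $Hx(s)$, sum over $s$, and use (9). This gives the equality in (6). The inequality in (6) holds because $V_f\ge U_f$ and $V_f\ge0$.

Both bounds in (7) follow from (8) and the triangle inequality. In the second, the term $\mathrm{KL}_s(\pi_x\|\pi)$ cancels. ∎

**Proof of Lemma 4.1.** Take $K'=K$ in (6). Then $f^\top x-\tau D(x\|\pi)\le\mu^\top V_f$ on $\mathcal X_K$, with equality when $\Gamma_f=0$. We have $\Gamma_f=0$ for the occupancy of the process that follows $\pi_f$ and stops on arrival at a state with $U_f(s)<0$. Hence

$$\mu^\top V_f=\max_{x\in\mathcal X_K}\{f^\top x-\tau D(x\|\pi)\},$$

which is convex in $f$.

The function $D(\cdot\|\pi)$ is continuous, and it is convex by the joint convexity of relative entropy. Since $G(x)=\min_{h,q}(h-p_q)^\top x$, the minimax theorem completes the proof. ∎

**Proof of Lemma 4.2.** We have $0\le q^+-q\le1/(48Tk)$ and $kB_\infty\ge B_1$. Therefore

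$$0\le(p_{q^+}-p_q)^\top x\le\operatorname{pen}(x)/(48T)\le\rho.$$

The vector $q^+$ is determined by $SA$ nonnegative integers with sum at most $48Tk$. So it takes at most $(SA+1)^{48Tk}=\exp(O(kL^2))$ values. It remains to treat $[h]_j$, and case (a) is immediate.

In case (b), draw $M_j=4^j\lceil\log(2SA)\rceil$ independent elements of $\mathcal H$ with mean $h$. By Hoeffding's inequality, their average is farther than $\lambda_j$ from $h$ with probability at most $2SAe^{-2M_j\lambda_j^2}\le\frac12$. So $[h]_j$ exists. It takes at most $(N+2)^{M_j}=\exp(O(kL/\lambda_j^2))$ values, and $\eta_j\lambda_j\le3\lambda_j^2$.

In case (c), clearly $[h]_j\le h$. Condition (1) gives $n\lambda_j\ge32B_1$ when $c_0$ is large. A pair with $n(z)<n\lambda_j/(32B_1)$ thus has $\omega(z)\ge16B_1/\lambda_j$. Since $\|\omega x\|_1\le8B_1$, such pairs carry $x$-mass at most $\lambda_j/2$. Rounding at the other pairs costs at most $\lambda_j/2$. There are at most $32B_1/\lambda_j$ other pairs, so $[h]_j$ takes at most $(1+2/\lambda_j)^{32B_1/\lambda_j}=\exp(O(kL/\lambda_j))$ values. ∎

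## Appendix B. Omitted Proofs in Section 5.2

In Lemmas B.1–B.3, $\widehat P$ is the empirical kernel of one batch. The candidate, $\pi$ and $\tau$ are fixed independently of that batch. We write $\widehat V_f=V_f^{\widehat P}$ and put

$$\alpha=\frac{\rho}{40(J+1)},\qquad\xi=\frac{\alpha}{16H},\qquad\mathcal E(x,W)=\gamma H\sum_zx(z)\,\big|(\widehat P_z-P_z)W\big|.$$

Note that $1/\alpha=O(L^2/\bar\epsilon)$. The number of candidates is at most $n_{\rm c}=(1+1/\bar\epsilon)(1+\log_2n)^2$. We set $\delta'=\delta/((J+2)(n_{\rm c}+T))$, so that $\log(1/\delta')=O(L)$.

Let $\eta\in(0,1]$ and $\lambda\in[\rho,1]$. A random set $\mathcal W\subset[-\eta,\eta]^{\mathcal S}$ is called *$(\eta,\lambda)$-small* if, for every $\mathcal I\subset\mathcal Z$ with $|\mathcal I|\le k$, there is a set $\mathcal W_{\mathcal I}\subset[-\eta,\eta]^{\mathcal S}$ such that:

- $\mathcal W_{\mathcal I}$ is determined by the rows of $\widehat P$ outside $\mathcal I$;
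- every element of $\mathcal W$ is within $\xi$ of $\mathcal W_{\mathcal I}$ in sup norm;
- $\log|\mathcal W_{\mathcal I}|\le c_1kL^2/(\eta\lambda)$.

The universal constant $c_1$ is fixed by the next lemma, and $c_0$ is chosen afterwards.

For given $(h,q)$, let $f_j=[h]_j-p_{q^+}$. Put $W_0=\widehat V_{f_0}$ and $W_j=\widehat V_{f_j}-\widehat V_{f_{j-1}}$ for $1\le j\le J$. Let $\mathcal W_j$ be the set of all $W_j$ as $(h,q)$ varies.

**Lemma B.1.** Each $\mathcal W_j$ is $(\eta_j,\lambda_j)$-small.

*Proof.* We always have $\|W_j\|_\infty\le1$. In case (b), (4) also gives $\|W_j\|_\infty\le3\lambda_j$. Thus $\|W_j\|_\infty\le\eta_j$.

In case (a), take a $\xi$-grid of $[-1,1]^{\mathcal S}$. Its logarithmic size is $O(SL)=O(kL)$.

In cases (b) and (c), Lemma 4.2 shows that $f_j$ and $f_{j-1}$ range over nonrandom sets of logarithmic size $O(kL^2/(\eta_j\lambda_j))$. For such an $f$ and for $t\in[0,1]^{\mathcal I}$, let $V_{f,t}$ solve (3) for $\widehat P$ with $\widehat P_zV$ replaced by the constant $t_z$ at each $z\in\mathcal I$. The modified map is still a $\gamma$-contraction. Therefore $V_{f,t}$ is well defined, depends only on rows outside $\mathcal I$, and is $H$-Lipschitz in $t$. By uniqueness, $V_{f,t}=\widehat V_f$ when $t_z=\widehat P_z\widehat V_f$ for all $z\in\mathcal I$.

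Let $t,t'$ range over a grid of mesh $\xi/(2H)$, which has logarithmic size $O(kL)$. Take $\mathcal W_{\mathcal I}$ to consist of the vectors $V_{f_j,t}-V_{f_{j-1},t'}$, clipped to $[-\eta_j,\eta_j]$. For $j=0$, omit the second term. ∎

**Lemma B.2.** Let $\mathcal W$ be $(\eta,\lambda)$-small. With probability at least $1-\delta'$, the following holds for both orderings $(K,K')$ of $(P,\widehat P)$, all $W\in\mathcal W$, and all $x\in\mathcal X_K$ with $\operatorname{pen}(x)\le\bar\epsilon$:

$$\mathcal E(x,W)\le\alpha\big(1+R_{K'}(W)/\lambda\big).$$

*Proof.* Put $\theta=\alpha/(8\eta\lambda)$, so that $2\eta\theta\le\frac12$. For $W\in[-\eta,\eta]^{\mathcal S}$, let

$$e_z=|(\widehat P_z-P_z)W|,\qquad\sigma_z^2=\min\{\operatorname{Var}_{P_z}W,\ \operatorname{Var}_{\widehat P_z}W\},\qquad\psi_z(W)=\tfrac12\theta e_z-\theta^2\sigma_z^2.$$

*Step 1: one row and a fixed $W$.* Let $b=b(z)\ge1$, and let $X_i=W(s_i')-P_zW$ for the $b$ samples at $z$. Then $|\theta X_i|\le\frac12$. For $|u|\le\frac12$ we have $e^u\le1+u+u^2$ and $e^{u-u^2}\le1+u$. Hence, for either sign,

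$$\mathbb E\exp\Big(\pm\theta\sum_iX_i-b\theta^2\operatorname{Var}_{P_z}W\Big)\le1,\qquad\mathbb E\exp\Big(\pm\theta\sum_iX_i-\theta^2\sum_iX_i^2\Big)\le1.$$

Also $\sum_iX_i^2=b(\operatorname{Var}_{\widehat P_z}W+e_z^2)$ and $\theta^2e_z^2\le\frac12\theta e_z$. So $\exp(b\,\psi_z(W)_+)$ is at most $1$ plus the sum of these four exponentials, and

$$\mathbb E\exp\big(b(z)\,\psi_z(W)_+\big)\le5.\tag{10}$$

This bound is trivial when $b(z)=0$.

*Step 2: any $k$ rows.* Fix $\mathcal I$ and condition on the rows outside it. The rows in $\mathcal I$ are independent. Apply (10), Markov's inequality, and a union bound over $\mathcal W_{\mathcal I}$ and then over the at most $(SA+1)^k$ sets $\mathcal I$. With probability at least $1-\delta'$, all $\mathcal I$ and all $W'\in\mathcal W_{\mathcal I}$ satisfy

$$\sum_{z\in\mathcal I}b(z)\psi_z(W')_+\le\Lambda:=\frac{c_1kL^2}{\eta\lambda}+k\log\big(5(SA+1)\big)+\log\frac1{\delta'}=O\Big(\frac{kL^2}{\eta\lambda}\Big).$$

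We work on this event. Moving $W$ by at most $\xi$ inside $[-\eta,\eta]^{\mathcal S}$ changes $e_z$ by at most $2\xi$ and $\sigma_z^2$ by at most $2\eta\xi$. It therefore changes $\psi_z$ by at most $2\theta\xi$. So for each $W\in\mathcal W$, the numbers

$$Z_z=b(z)\big(\psi_z(W)-2\theta\xi\big)_+$$

sum to at most $\Lambda$ over every set of at most $k$ pairs.

In particular, all but the $k$ largest of these numbers are at most $\Lambda/k$. The condition $\operatorname{pen}(x)\le\bar\epsilon$ gives $\|\omega x\|_\infty\le8B_\infty$ and $\|\omega x\|_1\le8B_1\le8kB_\infty$. Consequently,

$$\sum_z\omega(z)x(z)(4Z_z+1)\le4\Big(8B_\infty\Lambda+\frac{8B_1\Lambda}k\Big)+8B_1=O\Big(\frac{kB_\infty L^2}{\eta\lambda}\Big).\tag{11}$$

*Step 3: total variance.* Apply (9) to $W^2$, and use Jensen's inequality and $\gamma^2\le\gamma$. This gives

$$\gamma\sum_zx(z)\operatorname{Var}_{K_z}W\le\sum_so(s)W(s)^2+\sum_sx(s)\Big[W(s)^2-\big(\gamma(K^xW)(s)\big)^2\Big].$$

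Since $\|W\|_\infty\le\eta$, it follows that

$$\gamma H\sum_zx(z)\sigma_z^2\le2\eta R_K(W)\le2\eta\big(R_{K'}(W)+\mathcal E(x,W)\big).\tag{12}$$

*Step 4: summation.* The definition of $Z_z$ gives

$$e_z\le2\theta\sigma_z^2+4\xi+\frac{4Z_z+1}{\theta(b(z)+1)}.$$

When $b(z)=0$, this holds because $e_z\le2\eta\le1/\theta$. Moreover $1/(b(z)+1)\le(T+1)\omega(z)/n$. Multiply by $\gamma Hx(z)$, sum over $z$, and use (11) and (12):

$$\mathcal E(x,W)\le\frac\alpha{2\lambda}\big(R_{K'}(W)+\mathcal E(x,W)\big)+\frac\alpha4+O\Big(\frac{HL^3kB_\infty}{\alpha n}\Big).$$

By (1), the last term is at most $\alpha/4$ when $c_0$ is large. Since $\alpha\le\lambda$, rearranging proves the claim. ∎

**Lemma B.3.** Write $F=F_P(\pi,\tau)$ and $\widehat F=F_{\widehat P}(\pi,\tau)$. Let $\pi^+$ be the result of one pass through step 4 of Algorithm 1. With probability at least $1-(J+2)\delta'$, both of the following hold.

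1. If $\widehat F\ge\frac12-\bar\epsilon$, then $\widehat F\le F+\rho$.
2. If $F\ge\frac12-\bar\epsilon$, then $\widehat F\ge F-5\rho$, and every $x\in\mathcal X_P$ attaining $F$ satisfies $\tau D(x\|\pi^+)\le6\rho$.

*Proof.* Let $f^*$ attain the minimum in Lemma 4.1 for $P$. The singleton $\{V^P_{f^*}\}$ is nonrandom and therefore $(1,1)$-small. We work on the event that Lemma B.2 holds for this set and for $\mathcal W_0,\dots,\mathcal W_J$.

Because $\frac12\mathbf 1\in\mathcal H$, every $x\in\mathcal X_P\cup\mathcal X_{\widehat P}$ satisfies

$$G(x)-\tau D(x\|\pi)\ge\tfrac12-\bar\epsilon\quad\Longrightarrow\quad\operatorname{pen}(x)+\tau D(x\|\pi)\le\bar\epsilon.\tag{13}$$

*Part 1.* We may assume $\widehat F>F$. Let $x\in\mathcal X_{\widehat P}$ attain $\widehat F$, and write $\mathcal E=\mathcal E(x,V^P_{f^*})$. Apply Lemma A.1 with $(K,K')=(\widehat P,P)$. Since $(f^*)^\top x\ge G(x)$, (6) gives

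$$0\le\Gamma_{f^*}\le F-\widehat F+\mathcal E\le\mathcal E.$$

By (7) and (13), $R_P(V^P_{f^*})\le1+\bar\epsilon+\mathcal E\le2+\mathcal E$. Lemma B.2 yields $\mathcal E\le\alpha(3+\mathcal E)$. Hence $\widehat F-F\le\mathcal E\le6\alpha\le\rho$.

*Part 2.* We have $\widehat F\le F+\rho$, either by Part 1 or because $\widehat F<\frac12-\bar\epsilon\le F$. Let $x\in\mathcal X_P$ attain $F$, so that (13) applies to $x$. Let $(h,q)$ be the pair found by the algorithm, with associated $f_j$ and $W_j$. Put

$$E=\sum_{j=0}^J\mathcal E(x,W_j).$$

By telescoping, $\mathcal E(x,\widehat V_{f_j})\le E$ for every $j$. Lemma 4.1, Lemma 4.2 and (4) give

$$\mu^\top\widehat V_{f_j}\le\widehat F+\rho+\lambda_j,\qquad f_j^\top x-\tau D(x\|\pi)\ge F-\rho-\lambda_j.$$

Now apply Lemma A.1 with $(K,K')=(P,\widehat P)$. From (6),

$$\Gamma_{f_j}\le\widehat F-F+2\rho+2\lambda_j+E\le5\lambda_j+E.\tag{14}$$

For $j\ge1$, Lemma 4.2 gives $|f_j-f_{j-1}|^\top x\le3\lambda_j$. So (7) and (14) imply

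$$R_{\widehat P}(W_j)\le3\lambda_j+5\lambda_j+10\lambda_j+2E=18\lambda_j+2E.$$

The same bound holds for $j=0$, since $R_{\widehat P}(W_0)\le1+\bar\epsilon+\rho+5+E$. Summing Lemma B.2 over $j$, we obtain

$$E\le\alpha\sum_{j=0}^J\Big(19+\frac{2E}{\lambda_j}\Big)\le19(J+1)\alpha+\frac{4\alpha}\rho E\le\frac\rho2+\frac E2.$$

Thus $E\le\rho$. Since $\pi^+=\pi^{\widehat P}_{f_J}$, (6) and the first inequality of (14) give

$$0\le\tau D(x\|\pi^+)\le\Gamma_{f_J}\le\widehat F-F+5\rho\le6\rho.$$

Both assertions follow. ∎

**Proof of Theorem 1.** Apply Lemma B.3 to $\widehat P_0$ with $(\pi_1,\tau_1)$, once for each candidate. For $1\le t\le T$, apply it to $\widehat P_t$ conditionally on the earlier batches, which determine the selected candidate and $\pi_t$. By the choice of $\delta'$, all these conclusions hold with probability at least $1-\delta$.

*Selection.* Let $d^\circ=d^{\pi^\circ}$. Round $r^\top d^\circ$ down to a multiple $v^\circ$ of $\bar\epsilon$, and round $C_1,C_\infty$ up to powers of two $B_1,B_\infty$. Then

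$$kB_\infty\le2C_1+4\min\{\log(N+2),S,C_1\}\,C_\infty.$$

So (5) implies (1) when $c$ is large, and $(v^\circ,B_1,B_\infty)$ is a candidate. For this candidate we have $\min_{h\in\mathcal H}h^\top d^\circ\ge\frac12$, $\operatorname{pen}(d^\circ)\le\bar\epsilon/4$ and $\tau_1D(d^\circ\|\pi_1)\le\rho$. Part 2 of Lemma B.3 gives

$$F_{\widehat P_0}(\pi_1,\tau_1)\ge\tfrac12-\tfrac{\bar\epsilon}4-6\rho\ge\tfrac12-\tfrac{\bar\epsilon}2.$$

Step 3 therefore selects a candidate with $v\ge v^\circ$. From now on all notation refers to the selected candidate. Part 1 of Lemma B.3 gives $F_P(\pi_1,\tau_1)\ge\frac12-\frac{\bar\epsilon}2-\rho$.

*Iteration.* Let $F_t=F_P(\pi_t,\tau_t)$, attained at $x_t$. If $F_t\ge\frac12-\bar\epsilon$, then Part 2 gives

$$F_{t+1}\ge G(x_t)-2\tau_tD(x_t\|\pi_{t+1})\ge F_t-12\rho.$$

Since $12T\rho\le\bar\epsilon/2$, induction shows that $F_t\ge\frac12-\bar\epsilon$ for all $t\le T$. For $x=x_T$, we conclude that

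$$G(x)\ge\tfrac12-\bar\epsilon,\qquad D(x\|\hat\pi)\le\frac{6\rho}{\tau_T}=12H\log(2A)\,2^{-T}\le\frac{2\bar\epsilon^2}H.$$

*The returned policy.* Fix $h\in\mathcal H$. Let $V$ be $1-\gamma$ times the true value function of $\hat\pi$ for $h$, and let $Q(z)=(1-\gamma)h(z)+\gamma P_zV\in[0,1]$. By (9),

$$h^\top x=\mu^\top V-H\sum_so(s)V(s)+H\sum_sx(s)\sum_a(\pi_x-\hat\pi)(a|s)\,Q(s,a).$$

Here $\mu^\top V=h^\top d^{\hat\pi}$, and $\sum_so(s)V(s)\ge0$. By the Pinsker and Cauchy–Schwarz inequalities, the last term is at most $\sqrt{HD(x\|\hat\pi)/2}\le\bar\epsilon$. Therefore $h^\top d^{\hat\pi}\ge\frac12-2\bar\epsilon$ for every $h\in\mathcal H$.

Taking $h=\frac12(1+r-v)$ gives $r^\top d^{\hat\pi}\ge v-4\bar\epsilon\ge r^\top d^\circ-5\bar\epsilon$. By the choice of $Y_0$, every $y\in Y$ has $h_y^\top d^{\hat\pi}\ge\frac12-\frac52\bar\epsilon$, and hence $c_y^\top d^{\hat\pi}\le u_y/H+5\bar\epsilon$. Multiplying both inequalities by $H$ finishes the proof. ∎

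## Appendix C. Omitted Proofs in Section 5.3

**Proof of Theorem 2.** We construct one family for each term of Part 1. This suffices because the larger of two numbers is at least their average. Put $\epsilon_0=\epsilon/H$. Unused states are unreachable and absorbing.

*Family 1: the cost of the constraints.* Let $1\le\ell\le\min\{m,(S-2)/3\}$ be an integer, let $\Delta=240\epsilon_0\le\frac12$, and let $\theta\in\{\pm1\}^\ell$. The states are $s_0$, $\bot$, and $j^+,j^-,j^\circ$ for $1\le j\le\ell$. All states other than $s_0$ are absorbing. The initial distribution gives mass $\frac12$ to $s_0$ and $\frac1{2\ell}$ to each $j^\circ$.

At $s_0$, every action other than action 1 leads to $\bot$, and

$$P(s_0|s_0,1)=\gamma,\qquad P(j^\pm|s_0,1)=(1-\gamma)\frac{1\pm\Delta\theta_j}{2\ell}.$$

The reward is 1 at the states $j^\pm$ and 0 elsewhere. Define

$$\phi_j=\mathbf 1_{s=j^+}-\mathbf 1_{s=j^-}-\mathbf 1_{z=(j^\circ,1)}+\mathbf 1_{z=(j^\circ,2)},\qquad c_y=\frac12+\frac12\sum_{j\le\ell}y_j\phi_j,\qquad u_y=\frac H2.$$

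The $\phi_j$ have disjoint supports, so $c_y\in[0,1]^{\mathcal Z}$ and Assumption 2 holds.

For a policy $\pi$, put $w=r^\top d^\pi$ and $t_j=\pi(1|j^\circ)-\pi(2|j^\circ)$. Then

$$\max_{y\in Y}\Big(c_y^\top d^\pi-\frac12\Big)=\frac1{2\ell}\sum_{j\le\ell}\Big|w\Delta\theta_j-\frac{t_j}2\Big|.\tag{15}$$

The largest possible $w$ is $w^*=\gamma/(2(1+\gamma))\in[\frac16,\frac14]$. It is attained by the feasible policy that plays action 1 at $s_0$ and at each $j^\pm$, and mixes actions 1 and 2 at $j^\circ$ so that $t_j=2w^*\Delta\theta_j$.

A successful output has $w\ge\frac1{12}$. By (15), the fraction of indices with $t_j\theta_j\le0$ is then at most $24\epsilon_0/\Delta=\frac1{10}$. Allowing for failure, the expected fraction is at most $\frac15$.

Let $n_0$ be the expected number of samples at $(s_0,1)$. If two parameters differ in one coordinate, the KL divergence between the laws of their datasets is

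$$n_0\,\frac{\Delta}{H\ell}\log\frac{1+\Delta}{1-\Delta}\le\frac{3n_0\Delta^2}{H\ell}.$$

Take $\theta$ uniform, and pair each parameter with its flip in coordinate $j$. Pinsker's inequality gives

$$\mathbb P(t_j\theta_j\le0)\ge\frac12\Big(1-\sqrt{3n_0\Delta^2/(2H\ell)}\Big).$$

Averaging over $j$ and comparing with $\frac15$ yields

$$n_0=\Omega(\ell H^3/\epsilon^2).\tag{16}$$

Part 2 follows by taking $n_0=n/(SA)$ and $\ell=\min\{m,\lfloor(S-2)/3\rfloor\}$.

For Part 1, take $\ell=\min\{m,\lfloor(S-2)/3\rfloor,\lfloor C_1/24\rfloor\}$. Let $\nu$ give mass $1/C_\infty$ to $(s_0,1)$ and mass $1/(8\ell)$ to each of the other $4\ell$ pairs used by the optimal policy. Put the remaining mass on $(\bot,1)$. The density ratio is at most $C_\infty/3$ at $(s_0,1)$ and at most 4 at each of the other $4\ell$ pairs. Its sum is at most $C_\infty/3+16\ell\le C_1$. Since $n_0=n/C_\infty$, (16) gives

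$$n=\Omega\big(\min\{m,S,C_1\}\,C_\infty H^3/\epsilon^2\big).$$

*Family 2: the term $C_1$.* Let

$$R=C_1/C_\infty,\qquad S'=\min\{S-2,\lfloor R\rfloor\},\qquad A'=\min\{\lfloor A/2\rfloor,\lfloor R/S'\rfloor\}.$$

Then $M=S'A'$ lies in $[R/5,R]$. There are $S'$ decision states, on which $\mu$ is uniform, and two absorbing states $\top$ and $\bot$. The reward is $\mathbf 1_{s=\top}$, and all costs and thresholds are zero.

Under action $a$, a decision state $s$ is retained with probability $\gamma$. It moves to $\top$ with probability $(1-\gamma)p(s,a)$, and to $\bot$ otherwise. Label $2A'$ of the actions as $(i,\sigma)$, with $1\le i\le A'$ and $\sigma=\pm1$. With $\Delta=30\epsilon_0$ and independent uniform signs $\theta_{s,i}$, set

$$p(s,(i,\sigma))=\tfrac12(1+\sigma\theta_{s,i}\Delta).$$

Unlabeled actions have $p=0$. Call $(i,\sigma)$ *good* at $s$ if $\sigma=\theta_{s,i}$.

The policy that is uniform on the good actions, and plays a fixed action at $\top$ and $\bot$, is optimal. Let $\nu$ give mass $2/(MC_\infty)$ to each of the $2M$ labeled pairs. Split the rest equally between the two absorbing pairs that this policy uses. The density ratio then has maximum at most $C_\infty/2$ and sum at most $MC_\infty/2+4\le C_1$.

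Every policy satisfies

$$r^\top d^\pi=\frac\gamma{(1+\gamma)S'}\sum_{s,a}\pi(a|s)p(s,a),$$

where $s$ runs over the decision states. Let $\beta$ be the probability that the output plays an action that is not good, averaged over these states. Its normalized suboptimality is at least $\Delta\beta/3$. Success therefore implies $\beta\le\frac1{10}$, and so $\mathbb E\beta\le\frac15$.

Fix a decision state. For a labeled action $a$, let $\Lambda_a$ be the likelihood ratio of "$a$ is good" against "$a$ is not good". The likelihood factorizes over the signs, so the posterior probability that $a$ is not good is $1/(1+\Lambda_a)$. By symmetry among the decision states and Jensen's inequality,

$$\mathbb E\beta\ge\mathbb E\,\frac1{1+\max_a\Lambda_a}\ge\frac1{1+\mathbb E\max_a\Lambda_a}.\tag{17}$$

A sample changes $\Lambda_a$ only if it is an exit from $a$ or from its partner action. This has probability $\zeta=4/(MC_\infty H)$. Such a sample multiplies $\Lambda_a$ by $\big(\frac{1+\Delta}{1-\Delta}\big)^{\pm1}$, and given $\theta$ the two signs have probabilities $\frac{1\pm\Delta}2$ in some order.

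Put $t=\log_2A$ and $u=t\log\frac{1+\Delta}{1-\Delta}\le3t\Delta\le1$. Then

$$\mathbb E\Lambda_a^t\le\big(1+\zeta(\cosh u-1+\Delta\sinh u)\big)^n\le\exp(15n\zeta t^2\Delta^2).$$

It follows that

$$\mathbb E\max_a\Lambda_a\le\Big(\sum_a\mathbb E\Lambda_a^t\Big)^{1/t}\le2\exp(15n\zeta t\Delta^2).$$

Together with (17) and $\mathbb E\beta\le\frac15$, this forces $15n\zeta t\Delta^2\ge\log2$. Hence

$$n=\Omega\Big(\frac{MC_\infty H}{\Delta^2\log A}\Big)=\Omega\Big(\frac{C_1H^3}{\epsilon^2\log A}\Big).\qquad∎$$
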